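\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A note on minimax bin-packing: both hardness theorems directly from satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Vil\`a and Pereira [arXiv:1402.1616] showed that the one-dimensional minimax bin-packing problem with bin size constraints is NP-hard for two bins, and strongly NP-hard when the number of bins is part of the input. Their proofs rest on the corresponding theorems for PARTITION and 3-PARTITION. This note obtains both results from one short construction with two kinds of vectors. The only result assumed is the NP-completeness of satisfiability.

\section{Introduction}\label{s1}

The one-dimensional minimax bin-packing problem with bin size constraints (MINIMAX\_BSC) asks how evenly several sets of weighted items can be dealt out.

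An instance consists of $T$ sets of $B$ items each, with nonnegative integer weights. A solution forms $B$ groups (the bins) by sending the items of every set to different groups. Its value is the weight of the heaviest group, which is to be minimized. In test design, for example, the groups are $B$ versions of a test, and the weights measure how hard the questions are \cite{BKS}.

Brusco, K\"ohn and Steinley \cite{BKS} suggested that the case $B=2$ might be polynomially solvable. Vil\`a and Pereira \cite{VP} proved that this case is NP-hard and that the general problem is strongly NP-hard. Hardness results for the same problem, phrased in terms of permuting the entries within each column of a matrix, appear in \cite{CY,Hsu,Haus}.

The reductions in \cite{VP} pad an instance of PARTITION or 3-PARTITION with zeros. That step takes only a few lines, because the difficulty lies in the two theorems it cites. With the standard proofs of those theorems \cite{GJ} included, the argument for strong NP-hardness reads
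\[
\begin{gathered}
\text{SAT}\to\text{3SAT}\to\text{3-DIMENSIONAL MATCHING}\\
\to\text{4-PARTITION}\to\text{3-PARTITION}\to\text{MINIMAX\_BSC},
\end{gathered}
\]
and the case $B=2$ needs a separate branch through PARTITION. Haus \cite{Haus} likewise starts from numerical problems already known to be hard. One may instead pad the scheduling instances that Chen, Jansen and Zhang \cite{CJZ} build from 3SAT. Their construction, designed for sharper bounds, needs a normal form for the formula and five kinds of jobs. Sahu \cite{Sahu} gives a short reduction to a related bin-filling problem, which relies on the hardness of 3-dimensional matching and on a greedy construction of integers with distinct sums.

This note simplifies the argument as a whole. We go from an arbitrary formula in conjunctive normal form to MINIMAX\_BSC, without assuming the hardness of any matching or partition problem. The construction uses only \emph{tokens} and \emph{selectors}, and the two theorems differ only in the labels and targets chosen for them.

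The individual devices are known, and our contribution is their combination. Letting a variable use up the capacity of its false literal is familiar from graph balancing \cite{EKS}. Reading vectors as integers goes back to Karp \cite{Karp}, and is applied to bin packing in constant dimension in \cite{JKMS}. Items that complete a prescribed collection of other items occur in \cite{GJ,Sahu}. Separate targets, with a spare bin for unused items, occur in \cite{BDW}. The sum of squares in Theorem 2 is the convexity argument behind Behrend's average-free sets \cite{Behrend}. Such sets enforce consistency in \cite{JKMS} and in the reduction from satisfiability to subset sum of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS}, which together with \cite{BDW} is closest in method to ours.

Section \ref{s2} contains the proofs, and Section \ref{s3} concludes.

As in \cite{VP}, $W$ denotes the total weight. Every solution has value at least $W/B$, with equality exactly when all groups weigh the same. We call an instance \emph{balanced} if it has such a solution. It suffices to prove that balanced instances are hard to recognize. In a family of vectors, repeated vectors count as different members.

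\section{Complexity}\label{s2}

We first show how to express vector equations in MINIMAX\_BSC, and we restate satisfiability as a question about sharing tokens. We then treat the case $B=2$ and the general case.

\medskip
\textbf{Observation 1}. Consider a family $a_1,\dots,a_{T-1}\in\mathbb{Z}^D$ and targets $g_1,\dots,g_{B-1}\in\mathbb{Z}^D$, and let $N=1+\sum_t\|a_t\|_1+\sum_b\|g_b\|_1$. In polynomial time one can build an instance with $B$ groups and positive integer weights below $2N^D$ that is balanced if and only if there are pairwise disjoint subfamilies with sums $g_1,\dots,g_{B-1}$.

\textbf{Proof}. Let $\varphi(v)=\sum_{i=1}^D v_iN^{i-1}$. For $t<T$, set $t$ has one item of weight $\varphi(a_t)$ and $B-1$ items of weight $0$. Set $T$ has the weights
\[
-\varphi(g_1),\ \dots,\ -\varphi(g_{B-1}),\quad \varphi\Bigl(\sum_b g_b-\sum_t a_t\Bigr).
\]
Number the groups by their items from set $T$. A solution then amounts to an arbitrary distribution of the $a_t$ among the groups. The total weight is $0$, so the groups weigh the same exactly when the first $B-1$ of them weigh $0$.

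Group $b<B$ weighs $\varphi(v)$, where $v$ is the sum of its vectors $a_t$ minus $g_b$. Here $\varphi(v)=0$ holds only for $v=0$: otherwise the first nonzero entry of $v$ would be a multiple of $N$, although $\|v\|_1<N$. This proves the equivalence.

Finally, add $N^D$ to every weight. All groups gain the same amount. The old weights had absolute value below $N^D$, so the new ones lie in the stated range. $\Box$

\medskip
Both reductions start from the following NP-complete problem \cite{Cook}.

\emph{Problem SAT}. Given clauses $C_1,\dots,C_m$, each a set of literals over the variables $x_1,\dots,x_n$ ($m,n\geq1$), is there a truth assignment under which every clause contains a true literal?

Write the literals $x_i$ and $\neg x_i$ as the integers $i$ and $-i$. Append the clauses $C_{m+i}=\{i,-i\}$ for $1\leq i\leq n$, and let $k=m+n$. Each literal owns $m$ tokens. Clause $j$ demands $d_j$ tokens from a single one of its literals, where $d_j=1$ for $j\leq m$ and $d_j=m$ for $j>m$. Accordingly, a choice of literals $\ell_1\in C_1,\dots,\ell_k\in C_k$ is \emph{valid} if
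\begin{equation}\label{valid}
\sum_{j:\ \ell_j=\ell} d_j\leq m\qquad\text{for every literal }\ell .
\end{equation}

\textbf{Observation 2}. The formula is satisfiable if and only if a valid choice exists.

\textbf{Proof}. Choosing $\ell_{m+1},\dots,\ell_k$ is the same as choosing a truth assignment, namely the one that makes these literals false. For a true literal, (\ref{valid}) always holds, since only the $m$ original clauses can choose it. For a false literal, the appended clause already contributes $m$, so (\ref{valid}) holds exactly when no original clause chooses it. Hence a choice is valid exactly when $\ell_1,\dots,\ell_m$ are all true. $\Box$

\medskip
Given an integer vector $h_j$ for each of the $k$ clauses and an integer vector $c_\ell$ for each literal, let $F$ be the family consisting of
\begin{itemize}
\item $m$ copies of $c_\ell$ for each literal $\ell$, the \emph{tokens} of $\ell$;
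\item the vector $h_j-d_jc_\ell$ for each $j$ and each $\ell\in C_j$, the \emph{selector} $(j,\ell)$.
\end{itemize}
The family $F$ has at most $2nm+2nk\leq4k^2$ members.

\medskip
\textbf{Theorem 1}. MINIMAX\_BSC is NP-hard for $B=2$.

\textbf{Proof}. \emph{Reduction:} Let the $h_j$ and the $c_\ell$ be the $k+2n$ different unit vectors of $\mathbb{Z}^{k+2n}$. Apply Observation 1 to $F$ with the single target $h_1+\dots+h_k$, so that $B=2$.

A subfamily has this sum exactly when it contains precisely one selector $(j,\ell_j)$ for each $j$, and precisely $\sum_{j:\,\ell_j=\ell}d_j$ tokens of each literal $\ell$. Such a subfamily exists if and only if a valid choice exists. By Observation 2, the instance is balanced if and only if the formula is satisfiable. $\Box$

\medskip
\textbf{Theorem 2}. MINIMAX\_BSC, with $B$ part of the input, is strongly NP-hard.

\textbf{Proof}. \emph{Reduction:} Let
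\[
h_j=(1,j,0,0,0),\qquad c_\ell=(0,0,1,\ell,\ell^2).
\]
Apply Observation 1 to $F$ with the $k$ targets $h_1,\dots,h_k$. There are $O(k^2)$ entries in all, each of absolute value at most $k^3$. Thus $N=O(k^5)$, and the weights, being below $2N^5$, are polynomially bounded.

Consider a subfamily with sum $h_j$. By the first coordinate it contains exactly one selector, and by the second this selector is $(j,\ell)$ for some $\ell\in C_j$. Let $u_1,\dots,u_s$ be the literals of its tokens, with repetition. The last three coordinates give $s=d_j$, $\sum_i u_i=d_j\ell$ and $\sum_i u_i^2=d_j\ell^2$. Therefore
\[
\sum_{i=1}^s(u_i-\ell)^2=d_j\ell^2-2d_j\ell^2+d_j\ell^2=0 .
\]
So the subfamily consists of a selector $(j,\ell)$ and $d_j$ tokens of the same literal $\ell$. Conversely, every subfamily of that form has sum $h_j$.

Pairwise disjoint subfamilies of that form, one for each $j$, exist exactly when the literals can be chosen so that none is asked for more than its $m$ tokens. This is condition (\ref{valid}). By Observation 2, the instance is balanced if and only if the formula is satisfiable. $\Box$

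\section{Conclusions}\label{s3}

Both hardness theorems of \cite{VP} follow from one family of tokens and selectors. When all clauses are served in a single group, each clause and each literal has its own coordinate, and two groups suffice. When each clause is served in its own group, five coordinates suffice, and the weights are polynomially bounded. In both cases it is already hard to decide whether the lower bound $W/B$ is attained.

We have made no attempt to keep the degree of the polynomial bound small; the longer construction of \cite{CJZ} gives much smaller weights. The dynamic program and the heuristic of \cite{VP} are independent of the hardness proofs and have not been revisited here.

\end{document}
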